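\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\n}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\rms}[1]{[\![#1]\!]}

\begin{document}

\title{Neither the Mean nor the Maximum -- How Far Asynchronous Algorithms Can Outperform Synchronous Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the wall-clock time needed to find the fixed point of a Hilbert-space contraction when each of $p$ nodes holds one block of the operator, and each evaluation takes a random time $X$. A synchronous algorithm pays the maximum of $p$ such times per iteration. The argument of Hannah and Yin (``more iterations per second, same quality'') suggests that an asynchronous algorithm pays only the mean.

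We show that for ill-conditioned problems the true price is the root mean square of $X$, truncated at a level that depends on $p$. No algorithm can do better, up to a constant factor. We give an algorithm that attains this price up to a constant factor for all laws with more than two moments and all Pareto laws of exponent other than $2$, and up to a power of $\ln p$ for every law. So asynchrony removes the entire growth of the synchronization penalty when $X$ has more than two moments, and cannot do so when $X$ has infinite variance. The largest speedup of the best asynchronous algorithm over the best synchronous one, over all laws, is $\Theta(\sqrt p)$.
\end{abstract}

\section{Introduction}

The case for asynchronous computation has two halves. Nodes that never wait finish more evaluations per second, and evaluations at outdated points are hoped to be about as useful as fresh ones. Hannah and Yin \cite{HY} made both halves precise for contractive operators. They proved the first in a renewal model of the evaluation times. They proved the second for the ARock algorithm \cite{ARock}, when the delays are much shorter than an epoch and independent of the updated blocks.

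These hypotheses fail when the data of the problem are divided among the nodes. Each node can then evaluate only its own part of the operator. Delays last about an epoch, and the order of the blocks is produced by the same clocks as the delays. This is also the setting in which a slow node matters most, since no other node can take over its work. In this paper we determine what asynchrony is worth in this setting, by comparing the best possible algorithms of each kind.

\subsection{Main argument}\label{ssec:main}

Let $X$ be the time that a node needs for one evaluation.

\begin{enumerate}
\item Every synchronous algorithm pays the expected \emph{maximum} of $p$ copies of $X$ for the progress of one fixed-point iteration.
\item Every algorithm pays at least a truncated \emph{root mean square} of $X$ for the same progress. This can be far larger than the mean. The node that is needed next may be in the middle of a long evaluation, and evaluating more often makes this more likely.
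\item The root mean square is essentially attainable, for every nonlinear contraction.
\item Hence the speedup from asynchrony is the ratio of a maximum to a root mean square. It is of order $\ln p$ in the timing model of \cite{HY}. It can be of order $\sqrt p$, and it is never larger.
\end{enumerate}

\subsection{Setup}

Let $\HH=\HH_1\times\dots\times\HH_p$ be a product of separable real Hilbert spaces. Let $T:\HH\to\HH$ be $r$-Lipschitz with $0<r<1$, let $x^*$ be its fixed point, and let $S=I-T$. Subscripts denote blocks and superscripts denote iterations.

A server may give any idle node $i$ a \textbf{job}, which is a point $x\in\HH$. The node is then busy until it returns $T_ix$. Jobs cannot be interrupted. Computation at the server is free. If a node holds several blocks, we merge them into one.

\begin{asmp}[Job times]\label{asmp}
Each job takes a time distributed as $X$, where $X>0$ and $\EE X<\infty$. This time is independent of $T$, of the server's decisions so far, and of the times of all earlier jobs. We write $G(u)=\PP[X>u]$.
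\end{asmp}

An \textbf{algorithm} is any rule, possibly randomized, that decides from past observations when to issue jobs, at which points, and when to stop with an output. It knows $r$ and the law of $X$. It is \textbf{synchronous} if it works in rounds: it gives jobs to some set of nodes, and waits for all of them before doing anything else.

\begin{defn}[Time complexity]
Consider the algorithms whose output $x$ satisfies $\EE\n{x-x^*}^2\le\eps\n{x^0-x^*}^2$ for every $\HH$, every $r$-Lipschitz $T$, and every starting point $x^0$. Let $\cT(\eps)$ be the infimum of their worst-case expected running times. Let $\cT_{\rm sync}(\eps)$ be the same infimum over synchronous algorithms.
\end{defn}

We measure both against the epoch complexity found in \cite{HY},
\[
I(\eps)=\frac{\ln(1/\eps)}{1-r^2}.
\]
Throughout, $0<\eps\le1/64$, and $c,C$ denote positive absolute constants.

\subsection{Lyapunov functions}

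The Lyapunov function in \cite{HY} adds an asynchronicity error to $\n{x^k-x^*}^2$. Its analysis needs the block updates to be unbiased, which they are not here. We start from a residual instead. Our main Lyapunov function is
\begin{equation}\label{eq:xi}
\xi^k=\underbrace{\n{w^k}^2}_{\text{proximal residual}}+\underbrace{\n{u^k-w^k}^2}_{\text{tracking error}},
\end{equation}
where $w^k$ is the displacement of an exact proximal step and $u^k$ is the algorithm's estimate of it. With this choice, one solver can be placed inside another while losing only a factor $1+o(1)$ in speed. We need this because the number of nested solvers is unbounded.

\subsection{Structure of the paper}

Section~\ref{sec:results} states the results and discusses related work. Section~\ref{sec:upper} constructs and analyzes the algorithm. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:exp} analyzes a much simpler algorithm for the timing model of \cite{HY}.

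\section{New results}\label{sec:results}

\subsection{Synchronization penalty}

Let $M_n$ be the expected maximum of $n$ independent copies of $X$. The iteration $x^{k+1}=Tx^k$ takes expected time $M_p$ per step. No choice of query points or of participating nodes improves on this by more than a constant factor.

\begin{prop}[Synchronous algorithms]\label{prop:sync}
If $r^2\ge 0.9$, then $c\,M_p\,I(\eps)\le\cT_{\rm sync}(\eps)\le C\,M_p\,I(\eps)$.
\end{prop}

\subsection{Time complexity of asynchronous algorithms}

Define the \textbf{truncated root mean square} $s_p$ as the unique positive solution of
\begin{equation}\label{eq:sp}
s_p^2=\EE\big[X\min(X,\,p\,s_p)\big].
\end{equation}
It is at least $\EE X/2$, and it increases to $(\EE X^2)^{1/2}$ as $p\to\infty$. The upper bound uses a slightly stronger average of the same tail:
\begin{equation}\label{eq:sbar}
\bar s_p=\max\bigg\{s_p,\ \Big(\int_0^{ps_p}\big(u^2G(u)\big)^{1/100}\,\frac{du}{u}\Big)^{50}\bigg\}.
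\end{equation}
If the exponents $1/100$ and $50$ were $1$ and $1/2$, this would equal $s_p$.

\begin{thm}[The price of an iteration]\label{thm:main}
For every $p$ and every law of $X$ there is $r_0<1$ such that, for all $r\in[r_0,1)$ and all $\eps$,
\[
c\,s_p\,I(\eps)\ \le\ \cT(\eps)\ \le\ C\,\bar s_p\,I(\eps).
\]
We always have $\bar s_p\le(50+\ln p)^{50}s_p$. The ratio $\bar s_p/s_p$ is bounded uniformly in $p$ if $\EE X^q<\infty$ for some $q>2$, or if $X$ is Pareto with exponent in $(1,2)$.
\end{thm}

Theorems~\ref{thm:upper} and \ref{thm:lower} are the full versions, and they give $r_0$ explicitly.

The algorithm behind Theorem~\ref{thm:main} uses deadlines at many time scales. In the timing model of \cite{HY}, a much simpler method suffices, and no node ever waits. The server stores the most recently received value $\hat g_i(t)$ of each block of $S$, and keeps moving along these values:
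\begin{equation}\label{eq:hold}
\dot x(t)=-\eta\,\hat g(t).
\end{equation}
A node that returns is given the current $x(t)$ at once. The path is piecewise linear, so the server only has to compute when a job returns. We start from $x(0)=x^0$ and $\hat g(0)=Sx^0$, which costs one initial synchronous round.

\begin{thm}[Linear convergence for exponential delays]\label{thm:exp}
Let each job of node $i$ take a constant time $a_i\ge0$ plus two independent exponential times of mean $\ell_i$. Let $\tau=\max_i(a_i+2\ell_i)$ and $\eta=1/(24\tau)$. Then for every $p$ and every $r$-Lipschitz $T$,
\[
\EE\n{Sx(t)}^2\le\exp\Big(-\frac{(1-r^2)\,t}{48\,\tau}\Big)\n{Sx^0}^2 .
\]
\end{thm}

\subsection{Completing the main argument}

\begin{cor}[The value of asynchrony]\label{cor:main}
For $r$ sufficiently close to $1$, depending on $p$ and the law of $X$, the following hold.
\begin{enumerate}
\item[(a)] If $\EE X^q<\infty$ for some $q>2$, then $\cT(\eps)\le C_q(\EE X^q)^{1/q}I(\eps)$, where $C_q$ depends only on $q$. If $\EE X^2=\infty$, then $\cT(\eps)/I(\eps)\ge cs_p\to\infty$ as $p\to\infty$.
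\item[(b)] Every law satisfies $\cT_{\rm sync}(\eps)\le C\sqrt p\,\cT(\eps)$. For every $p$, some law satisfies $\cT_{\rm sync}(\eps)\ge c\sqrt p\,\cT(\eps)$.
\item[(c)] The entries below are exact up to constant factors, which depend only on $\alpha$.
\end{enumerate}
\begin{center}\upshape
\begin{tabular}{l|ccc}
Law of $X$ & $\EE X$ & $\cT/I$ & $\cT_{\rm sync}/I$\\\hline
$a$ plus two exponentials of mean $\ell$ & $a+\ell$ & $a+\ell$ & $a+\ell\ln(2p)$\\
$G(u)=\min(1,u^{-\alpha})$, $\alpha>2$ & $1$ & $1$ & $p^{1/\alpha}$\\
$G(u)=\min(1,u^{-\alpha})$, $1<\alpha<2$ & $1$ & $p^{2/\alpha-1}$ & $p^{1/\alpha}$\\
$\sqrt p$ with probability $1/p$, otherwise $1$ & $1$ & $1$ & $\sqrt p$
\end{tabular}
\end{center}
\end{cor}

The first row confirms the $\ln p$ speedup predicted in \cite{HY}, now against every synchronous algorithm and without independence between blocks and delays. The third row shows the limit of that reasoning. Nodes that never wait still finish an epoch in bounded mean time, but no algorithm can make those epochs of the same quality.

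\subsection{Related work}

The classical theory of nodes that own their blocks \cite{CM,BT} allows arbitrary delays, but needs contraction in a weighted maximum norm. For Euclidean contractions with $m$ randomly sampled blocks, Feyzmahdavian and Johansson \cite{FJ} raised the tolerable delay in \cite{HY} from order $\sqrt m$ to $o(m)$. Wu et al.\ \cite{DEGAS} obtained the slowdown $1+\tau/m$ for delays at most $\tau$ that are independent of the blocks. Nguyen-Trung and Tran-Dinh \cite{NT} obtained accelerated rates for nonexpansive operators in terms of a maximum delay. For minimization, the independence assumption was weakened in \cite{SHY,CCT}. These works count the iterations of particular methods. They do not determine the optimal wall-clock time.

Optimal wall-clock times are known for stochastic nonconvex optimization with deterministic worker speeds \cite{TR,Ty}. The closest work with random, uninterruptible times is by Begunov and Tyurin \cite{BeT}. For sub-exponential times and interchangeable workers, they show that synchronous SGD is optimal up to a logarithmic factor in a range of regimes. Here no node can replace another, all tails are allowed, and the speedup can be polynomial. We know of no earlier appearance of the price \eqref{eq:sp} or of the limit $\sqrt p$.

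Several ingredients come from elsewhere. Chain operators are the standard hard instances for fixed-point problems \cite{PR}. Hiding a chain from randomized algorithms by thresholds and high dimension follows \cite{WS,CDHS}. The second moment arises from the inspection paradox of renewal theory, which also makes idling useful in work on the age of information \cite{AoI}. Our outer loop is an inexact proximal point method \cite{Rock}. Its warm start moves with the proximal center, as in Catalyst \cite{Cat}, and \cite{RECAPP} removes the logarithmic overhead of such loops in convex minimization. Removing rarer faults at longer scales is an idea from reliable computation \cite{Gacs}. Reusing stored evaluations as in \eqref{eq:hold} goes back to incremental aggregated gradients \cite{IAG}, and a cached block version appears in \cite{NT}.

\subsection{Limitations}

The two bounds in Theorem~\ref{thm:main} differ by a power of $\ln p$ for tails close to $u^{-2}$. In particular, we do not prove that finite variance alone gives a price bounded in $p$. The constant in the general upper bound is enormous, so that algorithm settles a complexity question and is not a practical proposal. The lower bound concerns all contractions in high dimension, and subclasses such as gradient maps may be easier.

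\section{Analysis under General Job Times}\label{sec:upper}

We now state the upper bound for all $r$. Let $\kappa=1/(1-r)$.

\begin{thm}[Upper bound]\label{thm:upper}
Under Assumption~\ref{asmp},
\[
\cT(\eps)\le C\big(\kappa\,\bar s_p+M_{\lceil\kappa p\rceil}\big)\ln(1/\eps).
\]
If $\kappa\ge p$, the right side is at most $C\,\bar s_p\,I(\eps)$.
\end{thm}

\begin{rem}[Dependent times]
The proof uses only that each job, given the history at its start, exceeds any $u$ with probability at most $G(u)$. Subject to this, job times may depend on the block, on the query point, and on one another.
\end{rem}

\subsection{Preliminary results}

For $\mu>0$, let $\cC(\mu)$ be the class of operators $S$ such that $F=S-\mu I$ satisfies
\[
\ip{Fx-Fy,x-y}\ge\tfrac12\n{Fx-Fy}^2\quad\text{for all }x,y.
\]
Such an $S$ is Lipschitz and $\mu$-strongly monotone, so it has a unique zero. We have $I-T\in\cC(1-r)$. Indeed, with $F=rI-T$, expanding $\n{Tx-Ty}^2\le r^2\n{x-y}^2$ gives $2r\ip{Fx-Fy,x-y}\ge\n{Fx-Fy}^2$.

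We use two operations on this class. Adding $(\,\cdot\,-z)/\lambda$ sends $\cC(\mu)$ to $\cC(\mu+1/\lambda)$. Freezing the input blocks outside a set $A$ of nodes, and keeping only the output blocks in $A$, preserves $\cC(\mu)$. After either operation, one job still evaluates one block. In this section $S$ is any operator obtained in this way, and $x^*$ is its zero.

Write $\n{x}_A^2=\sum_{i\in A}\n{x_i}^2$, and define $\ip{x,y}_A$ likewise. For random $x$ and $A$, write
\[
\rms{x}=(\EE\n{x}^2)^{1/2},\qquad \rms{x}_A=(\EE\n{x}_A^2)^{1/2}.
\]
Given $\lambda>0$, the \textbf{restricted resolvent} $J_Az$ is the unique $y$ with $y+\lambda Sy=z$ on $A$ and $y=z$ off $A$. The \textbf{proximal residual} is $w_A(z)=z-J_Az$.

\begin{lem}[Frozen blocks]\label{lem:frozen}
For $S\in\cC(\mu)$ and all $z,v$,
\[
\n{J_Az-v}_A\le\frac{\n{z-v-\lambda Sv}_A}{1+\lambda\mu}+\sqrt\lambda\,\n{z-v}_{A^c}.
\]
\end{lem}

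\begin{proof}
Let $\Delta=J_Az-v$ and $f=F(J_Az)-Fv$. Then
\[
\ip{f,\Delta}_A\ge\tfrac12\n f^2-\ip{f,\Delta}_{A^c}\ge-\tfrac12\n{\Delta}_{A^c}^2=-\tfrac12\n{z-v}_{A^c}^2.
\]
On $A$ we have $(1+\lambda\mu)\Delta+\lambda f=z-v-\lambda Sv$. Hence
\[
(1+\lambda\mu)\n\Delta_A^2\le\n{\Delta}_A\n{z-v-\lambda Sv}_A+\tfrac\lambda2\n{z-v}_{A^c}^2.
\]
Solving this quadratic inequality gives the claim.
\end{proof}

Now let $z$ and $v$ agree off $A$, and let $\Delta=w_A(z)-w_A(v)$. Since $w_A=\lambda SJ_A$ on $A$, strong monotonicity gives
\begin{equation}\label{eq:firm}
\ip{\Delta,\,z-v-\Delta}\ge\lambda\mu\n{z-v-\Delta}^2.
\end{equation}
In particular $\n\Delta\le\n{z-v}$. Lemma~\ref{lem:frozen} gives $\n{w_A(v)}\le\lambda\n{Sv}_A$, so
\begin{equation}\label{eq:wupper}
\n{w_A(z)}\le\n{z-v}+\lambda\n{Sv}_A.
\end{equation}
If also $Sv=0$ on $A$, the lemma gives $\n{J_Az-v}\le\n{z-v}/(1+\lambda\mu)$, and so
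\begin{equation}\label{eq:wlower}
\n{z-v}\le\Big(1+\frac1{\lambda\mu}\Big)\n{w_A(z)}.
\end{equation}

\subsection{Steps with a leak}

\begin{defn}[Step]
Let $1\le h\le t$. An \textbf{$(h,t,\gamma)$-step} is a procedure with the following guarantee. It is given any set of idle nodes, a number $0<\mu\le1/h$, an operator $S\in\cC(\mu)$ on the blocks of those nodes, and a point $x$. It runs for time at most $t$, gives each node at most $t$ jobs, and returns $x^+$ with
\[
\rms{x^+-x^*}\le\Big(\frac1{1+\mu h}+\gamma\Big)\n{x-x^*},
\]
conditionally on the history at its start. Some nodes may still be busy when it ends. We call $\gamma$ the \textbf{leak}.
\end{defn}

\begin{lem}\label{lem:base}
There is a $(1,1,\sqrt{G(1)})$-step.
\end{lem}

\begin{proof}
Let $y=x-Sx/(1+\mu)$. Then $(1+\mu)(y-x^*)=(x-x^*)-(Fx-Fx^*)$, which has norm at most $\n{x-x^*}$. Send $x$ to every node and wait one unit of time. Put $x_i^+=y_i$ if node $i$ has returned, and $x_i^+=x_i$ otherwise. Then $\EE\n{x^+-x^*}^2\le\n{y-x^*}^2+G(1)\n{x-x^*}^2$.
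\end{proof}

\begin{rem}[Strategy]
This step guarantees nothing once $\mu$ is smaller than its leak. We will turn a step into a much longer step with a smaller leak, while its speed $h/t$ barely changes. The longer step can afford a longer deadline, so fewer nodes miss it. The construction needs $h^2G(\beta h)$ to be small for a small parameter $\beta$, which is where the second moment enters. We repeat it until a step is so long that waiting for all nodes afterwards is cheap.
\end{rem}

\subsection{The Lyapunov function}

Fix $0<\beta\le10^{-3}$, an $(h,t,\beta^2)$-step, and a deadline $W\in(0,\infty]$. Put
\[
\lambda=h/\beta,\qquad\theta=\beta-5\beta^2,\qquad\delta=t\,G(W),\qquad\zeta=\sqrt{\lambda\delta}.
\]

\begin{defn}[Tracking]
Let $S\in\cC(\mu)$ with $\lambda\mu\le\beta$. Start from a set $A_0$ of idle nodes, a point $z^0$, and $u^0=0$. Round $k$ is as follows.
\begin{enumerate}
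\item Freeze the blocks outside $A_k$ at $z^k$. Apply the step to $S+(\,\cdot\,-z^k)/\lambda$ on $A_k$, starting from $z^k-u^k$. Call the result $y$.
\item Wait until all nodes of $A_k$ are idle, but for no longer than $W$. Let $B_k\subseteq A_k$ be the nodes that are still busy, and let $A_{k+1}=A_k\setminus B_k$.
\item Let $u^{k+1}$ equal $z^k-y$ on $A_{k+1}$ and $0$ elsewhere. Let $z^{k+1}=z^k-\theta u^{k+1}$.
\end{enumerate}
\end{defn}

A node in $B_k$ received a job longer than $W$ during round $k$. So, given the history before that round,
\begin{equation}\label{eq:drop}
\PP[i\in B_k]\le\delta\quad\text{for every }i.
\end{equation}
Define
\[
w^k=w_{A_k}(z^k),\qquad e^k=u^k-w^k,\qquad \tilde w^k=w_{A_{k+1}}(z^k),\qquad d^k=u^{k+1}-\tilde w^k,
\]
and let $\xi^k=\n{w^k}^2+\n{e^k}^2$ as in \eqref{eq:xi}.

\begin{lem}\label{lem:track}
Let $16n\zeta\le1$ and $\omega=\n{w^0}$. Then for $k\le n$,
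\[
\rms{w^k}\le2\exp(-k\lambda\mu\theta/2)\,\omega,\qquad
\rms{z^k-z^0}\le k\omega,\qquad
\theta\sum_{j<n}\rms{d^j}\le3\sqrt n\,\omega .
\]
\end{lem}

\begin{proof}
We first treat part 3 of a round. Write $\tilde w=\tilde w^k$, $d=d^k$, $\Delta=w^{k+1}-\tilde w$, and $f=\Delta+\theta d$. Since $z^{k+1}-z^k=-\theta(\tilde w+d)$, inequality \eqref{eq:firm} on $A_{k+1}$ reads
\[
2\ip{\Delta,\tilde w}\le-2\ip{\Delta,d}-\frac2\theta\n\Delta^2-\frac{2\lambda\mu}\theta\n{\theta\tilde w+f}^2 .
\]
We substitute this into $\xi^{k+1}=\n{\tilde w+\Delta}^2+\n{d-\Delta}^2$ and complete the square:
\[
\xi^{k+1}\le\n{\tilde w}^2+(1+2\theta)\n d^2-\frac2\theta\n f^2+2\n\Delta^2-\frac{2\lambda\mu}\theta\n{\theta\tilde w+f}^2 .
\]
Now use $2\n\Delta^2\le4\n f^2+4\theta^2\n d^2$ and $\n{\theta\tilde w+f}^2\ge\frac12\theta^2\n{\tilde w}^2-\n f^2$. The resulting coefficient of $\n f^2$ is $4-2(1-\lambda\mu)/\theta<0$. Hence
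\begin{equation}\label{eq:det}
\xi^{k+1}\le a\n{\tilde w^k}^2+b\n{d^k}^2,\qquad a=1-\lambda\mu\theta,\quad b=1+2\theta+4\theta^2.
\end{equation}

We next treat parts 1 and 2, conditionally on the history before the round. The operator in part 1 has zero $J_{A_k}z^k$, and the starting point is at distance $\n{e^k}$ from it. Its modulus satisfies $\beta\le(\mu+1/\lambda)h\le1$. So
\[
\rms{z^k-y-w^k}_{A_k}\le q\n{e^k},\qquad q=\frac1{1+\beta}+\beta^2\le\exp(-\beta+2\beta^2).
\]
The choice of $\theta$ gives $bq^2\le\exp(2\theta-2\beta+8\beta^2)=\exp(-2\beta^2)\le1-\beta^2$.

Apply Lemma~\ref{lem:frozen} on $A_{k+1}$ with $z=z^k$ and $v=J_{A_k}z^k$. It gives $\n{\tilde w^k-w^k}_{A_{k+1}}\le\sqrt\lambda\n{w^k}_{B_k}$. The vector $w^k$ is determined before the round, so \eqref{eq:drop} yields
\[
\rms{\tilde w^k-w^k}_{A_{k+1}}\le\zeta\n{w^k}.
\]
Therefore
\begin{equation}\label{eq:d}
\rms{\tilde w^k}\le\n{w^k}+\zeta\n{w^k},\qquad\rms{d^k}\le q\n{e^k}+\zeta\n{w^k}.
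\end{equation}
Let $U=a\n{w^k}^2+(1-\beta^2)\n{e^k}^2\le\xi^k$. Since $a+b\le4$, inequalities \eqref{eq:det} and \eqref{eq:d} bound the conditional mean of $\xi^{k+1}$ by $(\sqrt U+2\zeta\n{w^k})^2\le U+8\zeta\xi^k$. Taking full expectations,
\begin{equation}\label{eq:lyap}
\EE\xi^{k+1}\le(1+8\zeta)\EE\xi^k-\lambda\mu\theta\,\EE\n{w^k}^2-\beta^2\,\EE\n{e^k}^2 .
\end{equation}

We have $\xi^0=2\omega^2$, $\lambda\mu\theta\le\beta^2$, and $\exp(8n\zeta)\le2$. So $\EE\xi^k\le4\exp(-k\lambda\mu\theta)\omega^2$, which proves the first claim. It also gives $\theta\rms{u^k}\le\theta\sqrt8\,\omega\le\omega$, which proves the second. Summing \eqref{eq:lyap} gives
\[
\beta^2\sum_{k<n}\EE\n{e^k}^2\le2\omega^2+8n\zeta\cdot4\omega^2\le4\omega^2.
\]
By \eqref{eq:d} and the Cauchy--Schwarz inequality, $\theta\sum_{k<n}\rms{d^k}\le2\sqrt n\,\omega+2n\zeta\omega\le3\sqrt n\,\omega$.
\end{proof}

\subsection{Linear convergence}

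The total error in Lemma~\ref{lem:track} is proportional to the initial proximal residual $\omega$. So we first spend a small fraction of the time making $\omega$ small.

\begin{prop}[Leak reduction]\label{prop:amp}
Let $n\ge\beta^{-14}$ be an integer, let $\zeta\le n^{-3}$, and put $h^+=(1-6\beta)nh$. Let $S\in\cC(\mu)$ with $\mu\le1/h^+$, and let all its nodes be idle. From any $x$, at most $(1+2\beta)n$ rounds of tracking produce $x^+$ with
\[
\rms{x^+-x^*}\le\Big(\frac1{1+\mu h^+}+\beta^3\Big)\n{x-x^*}.
\]
\end{prop}

\begin{proof}
Let $D=\n{x-x^*}$, $n_0=\lceil\beta n\rceil$, and $m=\beta^{-4}\sqrt n$. Note that $\beta^{-11}\le m\le\beta^3n$. The procedure has two phases.
\begin{enumerate}
\item Run $n_0$ rounds on $S'=S+(\,\cdot\,-x)/(m\lambda)$, starting from $x$.
\item Reset $u$ to $0$. Run $n$ rounds on $S$, starting from the current point and the current set of nodes. Return the final point.
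\end{enumerate}
We number the rounds consecutively through both phases. We have $\lambda\mu+1/m\le2/(\beta n)+1/m\le\beta$ and $16n\zeta\le1$. So Lemma~\ref{lem:track} applies to each phase, conditionally on the history at its start.

\emph{Frozen blocks.} A block in $B_j$ keeps its value in $z^j$. By \eqref{eq:drop},
\[
\EE\n{z^k-x^*}_{A_k^c}^2=\sum_{j<k}\EE\n{z^j-x^*}_{B_j}^2\le\delta\sum_{j<k}\EE\n{z^j-x^*}^2 .
\]
There are at most $2n$ rounds and $\zeta\le n^{-3}$. Hence
\begin{equation}\label{eq:frozen}
\text{if }\rms{z^j-x^*}\le nD/2\text{ for all }j<k,\quad\text{then}\quad\sqrt\lambda\,\rms{z^k-x^*}_{A_k^c}\le n^{-3/2}D .
\end{equation}

\emph{Phase 1.} The zero of $S'$ is $(I+m\lambda S)^{-1}x$. It is within $D$ of $x$, by \eqref{eq:wupper} with parameter $m\lambda$ and $v=x^*$. Applying \eqref{eq:wupper} to $S'$ shows that the initial proximal residual is at most $D$. Lemma~\ref{lem:track} then gives $\rms{z^k-x^*}\le(1+n_0)D\le nD/2$ for $k\le n_0$.

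Let $z$ and $A$ be the point and the set at the end of this phase. Let $v$ agree with $z$ off $A$ and satisfy $S'v=0$ on $A$. Then $v$ is the restricted resolvent of $S$, with parameter $m\lambda$, at the point that equals $x$ on $A$ and $z$ off $A$. Comparing it with $x^*$ by Lemma~\ref{lem:frozen} and using \eqref{eq:frozen},
\[
\rms{v-x^*}_A\le D+\sqrt m\,n^{-3/2}D\le(1+1/m)D .
\]
The modulus of $S'$ is at least $1/(m\lambda)$. By \eqref{eq:wlower} and Lemma~\ref{lem:track},
\[
\rms{z-v}\le4m\exp\big(-n_0\theta/(2m)\big)D\le4D/m .
\]
For the last inequality, put $L=\beta^6\sqrt n\ge1/\beta\ge1000$. Then $m\le L^{11}$, and $n_0\theta/(2m)\ge L/4\ge22\ln L\ge2\ln m$.

On $A$ we have $\lambda Sv=(x-v)/m$, and $\rms{x-v}_A\le3D$. So \eqref{eq:wupper}, now for $S$, shows that phase 2 starts with
\begin{equation}\label{eq:start}
\rms{w_A(z)}\le7D/m,\qquad\rms{z-x^*}_A\le(1+5/m)D .
\end{equation}

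\emph{Phase 2.} Lemma~\ref{lem:track} gives $\rms{z^k-x^*}\le(1+n_0+7n/m)D\le nD/2$. So the conclusion of \eqref{eq:frozen} holds in all rounds. We can write
\[
z^{k+1}=(1-\theta)z^k+\theta J_{A_{k+1}}z^k-\theta d^k .
\]
The points $z^k$ and $z^{k+1}$ agree off $A_{k+1}$. Lemma~\ref{lem:frozen} with $v=x^*$ therefore gives
\[
\n{z^{k+1}-x^*}_{A_{k+1}}\le(1-\nu)\n{z^k-x^*}_{A_k}+\theta\n{d^k}+\theta\sqrt\lambda\,\n{z^{k+1}-x^*}_{A_{k+1}^c},
\]
where $\nu=\theta\lambda\mu/(1+\lambda\mu)\ge(1-6\beta)\mu h$. We iterate this $n$ times, use \eqref{eq:start} and the last claim of Lemma~\ref{lem:track}, and add the error on the frozen blocks:
\[
\rms{x^+-x^*}\le\Big(\exp(-\mu h^+)+\frac5m+\frac{21\sqrt n}m+\frac{n\theta+1}{n^{3/2}}\Big)D .
\]
The first term is at most $1/(1+\mu h^+)$. The others sum to at most $5\beta^{11}+21\beta^4+\beta^7\le\beta^3$.
\end{proof}

\begin{cor}[The next level]\label{cor:level}
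Let $\beta\le10^{-3}$. Suppose there is an $(h,t,\beta^2)$-step with $t\le2h$, and that $(\beta h)^2G(\beta h)\le\beta^{88}$. Then there is an $(h^+,t^+,\beta^3)$-step with
\[
\beta^{-13}\le h^+/h\le2\beta^{-14},\qquad t^+/h^+\le\exp(10\beta)\,t/h .
\]
\end{cor}

\begin{proof}
Take $W=\beta h$ and $n=\lceil\beta^{-14}\rceil$. Then $\zeta^2\le2\beta^{85}\le n^{-6}$, so Proposition~\ref{prop:amp} applies. The running time and the number of jobs per node are at most $t^+=(1+2\beta)(1+\beta)nt$. Finally, $(1+2\beta)(1+\beta)/(1-6\beta)\le\exp(10\beta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
If $\kappa<10^{42}$, the synchronous iteration $x^{k+1}=Tx^k$ proves the first claim. So assume $\kappa\ge10^{42}$. Let $c_0=10^{-4}$, and choose the unit of time so that $\bar s_p=c_0^{50}$. Put
\[
U=ps_p,\qquad P=\min(U,\,c_0^{28}\kappa),\qquad\varphi(u)=\big(u^2G(u)\big)^{1/100}.
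\]
By \eqref{eq:sbar}, $\int_0^U\varphi(u)\,du/u\le c_0$.

\emph{Choice of parameters.} We let $\beta$ be a slowly varying envelope of $\varphi$. With $\chi(a)=\min(a,1/a)^{1/30}$, define
\[
\beta(h)=c_0\,\chi(h/P)+2\int_0^U\chi(h/v)\,\varphi(v)\,\frac{dv}v\ \le\ 3c_0 .
\]
It satisfies
\begin{align}
\beta(h')&\ge(h/h')^{1/30}\beta(h)&&\text{for }h'\ge h,\label{eq:env1}\\
\varphi(u)&\le(h/u)^{1/30}\beta(h)&&\text{for }u\le\min(h,U).\label{eq:env2}
\end{align}
The first inequality holds for each $\chi(h/v)$ separately. For the second, restrict the integral to $u/e\le v\le u$. There $\varphi(v)\ge e^{-1/50}\varphi(u)$ and $\chi(h/v)\ge e^{-1/30}(u/h)^{1/30}$.

\emph{Building the levels.} We claim that there is an $(h,t,10^{-6})$-step with
\begin{equation}\label{eq:top}
t\le2h,\qquad P\le h\le10^{-42}\kappa .
\end{equation}
If $P\le1$, Lemma~\ref{lem:base} provides it, because $G(1)\le\EE X\le2s_p\le10^{-12}$ by \eqref{eq:aux2}.

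Let $P>1$. We construct $(h_j,t_j,\beta_j^2)$-steps with $\beta_j=\beta(h_j)$ and $t_j\le2h_j$, until $h_j\ge P$. Lemma~\ref{lem:base} gives the first, with $h_0=t_0=1$, because $G(1)\le\beta(1)^{100}$ by \eqref{eq:env2}.

Suppose $h_j<P$. Inequality \eqref{eq:env2} with $u=\beta_jh_j$ gives $u^2G(u)\le\beta_j^{96}$. So Corollary~\ref{cor:level} produces the next step, with leak $\beta_j^3$. Since $h_{j+1}/h_j\le\beta_j^{-15}$, inequality \eqref{eq:env1} gives $\beta_j^3\le\beta_{j+1}^2$, as required. Consecutive lengths have ratio at least $2^{30}$, so $\sum_{i\le j}\chi(h_i/v)\le4$ for every $v$. Hence $\sum_{i\le j}\beta_i\le12c_0$, and
\[
t_{j+1}/h_{j+1}\le\exp(120c_0)\le2 .
\]
This completes the induction. Also $\beta_j\ge c_0(h_j/P)^{1/30}$, so $h_{j+1}\le2c_0^{-14}P\le10^{-42}\kappa$. The last step therefore satisfies \eqref{eq:top}.

\emph{The top level.} Apply Proposition~\ref{prop:amp} to this step and to $I-T\in\cC(1/\kappa)$, with $\beta=10^{-3}$, $W=\infty$, and $n=\lfloor\kappa/h\rfloor$. Then $\zeta=0$ and $0.99\le\mu h^+\le1$. One application multiplies the mean squared error by at most $1/e$, and leaves all nodes idle. So $\lceil\ln(1/\eps)\rceil$ applications suffice.

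One application has at most $2\kappa/h$ rounds. Its steps take total time at most $4\kappa$. The wait in a round is at most the longest job of that round, so it exceeds $u$ with probability at most $\min(1,ptG(u))$.
\begin{itemize}
\item If $P=U$, the mean wait is at most $U+pt\,\EE(X-U)_+\le h+ts_p\le3h$, by \eqref{eq:aux1}. The waits add at most $6\kappa$.
\item If $P=c_0^{28}\kappa$, there are at most $2c_0^{-28}$ rounds. Since $t\le\kappa$ and $\min(1,jG)\le2\big(1-(1-G)^j\big)$ for integers $j\ge1$, each mean wait is at most $2M_{\lceil\kappa p\rceil}$.
\end{itemize}
Restoring the unit of time proves the first claim. If $\kappa\ge p$, then \eqref{eq:aux1} gives
\[
M_{\lceil\kappa p\rceil}\le ps_p+2\kappa p\,\EE(X-ps_p)_+\le3\kappa s_p.
\]
Since $\kappa\le2/(1-r^2)$, the second claim follows.
\end{proof}

\section{Lower Bounds for All Algorithms}\label{sec:lower}

Let $s=s_p/2$. By \eqref{eq:sp}, $\EE[X\min(X/s,p)]\ge s_p=2s$. By monotone convergence, there is $b<\infty$ such that $X_b=\min(X,b)$ satisfies
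\begin{equation}\label{eq:b}
\EE\big[X_b\min(X_b/s,\,p)\big]\ge s .
\end{equation}

\begin{thm}[Lower bounds]\label{thm:lower}
Let Assumption~\ref{asmp} hold, and let $r^2\ge1/2$. Then
\[
\cT(\eps)\ge\frac{s_p}{30}\Big(\frac{I(\eps)}8-1\Big)-b,\qquad
\cT_{\rm sync}(\eps)\ge\frac{M_p}4\Big(\frac{I(\eps)}8-1\Big).
\]
\end{thm}

\subsection{Starting point}

We first study a search game. Hidden \textbf{owners} $i_1,i_2,\dots$ are independent and uniform on the $p$ nodes. Suppose that $n$ links have been found, where $n=0$ at time $0$. The first job given to node $i_{n+1}$ from that moment on is called a \textbf{hit}. Link $n+1$ is found when this job returns.

A \textbf{strategy} decides when and where to start each job, and when to stop. It may use private randomness. We also let it learn, as soon as a job starts, how long the job will take and whether it is a hit. Let $R$ be its running time, $Q$ the number of jobs it starts, and $N$ the number of hits it starts.

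Assume $\EE R<\infty$. The job times, truncated at $b$, sum to at most $p(R+b)$. So Wald's identity gives
\begin{equation}\label{eq:wald}
\EE N\le\EE Q\le p\,(\EE R+b)/\EE X_b<\infty .
\end{equation}

\begin{lem}\label{lem:game}
Every such strategy satisfies
\[
\EE N\le1+\frac4p\,\EE Q\qquad\text{and}\qquad\EE N\le1+\frac{15}s\,(\EE R+b).
\]
\end{lem}

\begin{proof}
Suppose that $a$ distinct nodes have been tried without a hit since the last link was found. The next job is then a hit with conditional probability at most $1/(p-a)$. Call a hit \emph{late} if $a\ge p/2$, and \emph{early} otherwise.

Given that $k-1$ hits have started, the $k$th is late with probability at most $1/2$. So the mean number of late hits is at most $(\EE N+1)/2$, and
\begin{equation}\label{eq:early}
\EE N\le1+2\,\EE[\text{number of early hits}].
\end{equation}
Each job is an early hit with conditional probability at most $2/p$. This proves the first claim.

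For the second claim, truncate all job times at $b$. Let $\rho_i\in[0,b]$ be the remaining truncated time of the current job of node $i$, with $\rho_i=0$ if the node is idle. Call a job \emph{light} if $\sum_i\rho_i\le ps/2$ just before it starts, and \emph{heavy} otherwise.

\emph{Light jobs.} Define the potential
\[
\Phi(\rho)=\max\Big\{\sum_i\Big(\pi_i\rho_i-\frac{ps}2\pi_i^2\Big):\ \pi_i\ge0,\ \sum_i\pi_i\le1\Big\}.
\]
It starts at $0$, stays in $[0,b]$, and decreases in time at rate at most $1$. Starting a job never decreases it. So its upward jumps sum to at most $R+b$.

Just before a light job, the maximizer is $\pi_i=\rho_i/(ps)$. It has total mass at most $1/2$, and no mass on the idle node that receives the job. Let $X_b$ be the truncated time of this job, and give its node the mass $\pi=\frac12\min(X_b/(ps),1)$. This shows that $\Phi$ jumps by at least
\[
\pi X_b-\frac{ps}2\pi^2\ge\frac34\pi X_b=\frac3{8p}X_b\min(X_b/s,p).
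\]
By \eqref{eq:b}, the conditional mean of the jump is at least $3s/(8p)$. So the mean number of light jobs is at most $8p(\EE R+b)/(3s)$. The mean number of light early hits is therefore at most $16(\EE R+b)/(3s)$.

\emph{Heavy hits.} Let $t_k$ be the starting time of hit $k$, and put $t_{N+1}=R+b$. Hit $k+1$ cannot start while its node is busy. So $t_{k+1}-t_k\ge\rho_{i_{k+1}}(t_k)$ for every $k\le N$. At time $t_k$, the owner $i_{k+1}$ is still uniform. If hit $k$ is heavy, the conditional mean of $t_{k+1}-t_k$ is therefore at least $s/2$. These gaps sum to at most $R+b$. So the mean number of heavy hits is at most $2(\EE R+b)/s$.

Substituting both bounds into \eqref{eq:early} proves the second claim, because $2(16/3+2)\le15$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix an algorithm with accuracy $\eps$ and finite worst-case expected time. Let $K$ be the largest integer with $r^{2K}\ge8\eps$. Since $\eps\le1/64$ and $\ln(1/r^2)\le2(1-r^2)$, we have $K+1\ge I(\eps)/4$. If $K=0$, both claims are trivial, so assume $K\ge1$.

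\emph{The operator.} Let $\HH_i$ have the orthonormal basis $e_{i,k,l}$, where $1\le k\le2K$ and $1\le l\le d$. Draw owners $i_k$ as in the game, and independent uniform labels $l_k\in\{1,\dots,d\}$. Put $v_k=e_{i_k,k,l_k}$. Let $\Pi$ be the projection onto the ball of radius $\sqrt{2K}$ about $x^0=0$. For a small $\vartheta>0$, define
\begin{equation}\label{eq:hard}
Tx=v_1+r\sum_{k=1}^{2K-1}\big(\ip{\Pi x,v_k}-\vartheta\big)_+\,v_{k+1}.
\end{equation}
The $v_k$ are orthonormal, so $T$ is $r$-Lipschitz. Its fixed point is $x^*=\sum_ka_kv_k$, where $a_1=1$ and $a_{k+1}=r(a_k-\vartheta)_+$. This point lies in the ball. As $\vartheta\to0$,
\[
\frac{\sum_{k>K}(a_k-\vartheta)_+^2}{\n{x^*}^2}\longrightarrow\frac{r^{2K}}{1+r^{2K}}>4\eps .
\]
Fix $\vartheta$ so that this ratio exceeds $4\eps$. The choice does not depend on $d$.

\emph{Guessing is unlikely.} Suppose that $x$ is submitted, as a job or as the output, when $n$ links have been found. Call $x$ \emph{lucky} if $\ip{\Pi x,e_{i,k,l_k}}>\vartheta$ for some node $i$ and some $k>n$. If $x$ is not lucky, only the terms with $k\le n$ remain in \eqref{eq:hard}. The reply then depends on $v_1,\dots,v_n$, and on $v_{n+1}$ only if the job is a hit.

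Consider the modified run in which the terms with $k>n$ are always omitted. It agrees with the true run until the first lucky point has been submitted. In the modified run, the labels $l_k$ with $k>n$ are uniform given the past. At most $2K/\vartheta^2$ coordinates of $\Pi x$ exceed $\vartheta$. So each submitted point is lucky with probability at most $2K/(\vartheta^2d)$.

Hence, for every integer $q\ge1$, the true run has a lucky point with probability at most
\[
\PP[Q\ge q]+\frac{2Kq}{\vartheta^2d}.
\]
The bound \eqref{eq:wald} on $\EE Q$ also holds for the true run, uniformly in $d$. We choose first $q$ and then $d$ so large that this probability is at most $1/4$.

\emph{Many links must be found.} Suppose that the output $x$ is not lucky and that at most $K$ links have been found. Then
\[
\n{x-x^*}^2\ge\n{\Pi x-x^*}^2\ge\sum_{k>K}(a_k-\vartheta)_+^2>4\eps\n{x^*}^2 .
\]
By Markov's inequality, this has probability at most $1/4$. So with probability at least $1/2$, no point is lucky and more than $K$ links are found.

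Now stop the algorithm just before its first lucky point, if there is one. Whether a point is lucky depends on the labels and on $n$, but not on the hidden owners. So the stopped algorithm is a strategy in the game, with the labels as part of its private randomness. It satisfies $\EE N\ge(K+1)/2\ge I(\eps)/8$. The second inequality of Lemma~\ref{lem:game} gives the bound on $\cT(\eps)$.

The first inequality of Lemma~\ref{lem:game} gives $\EE Q\ge\frac p4\big(I(\eps)/8-1\big)$. A synchronous round with $j$ jobs takes mean time $M_j$, and $M_j\ge(j/p)M_p$ by symmetry. So a synchronous algorithm takes mean time at least $(M_p/p)\,\EE Q$. This gives the bound on $\cT_{\rm sync}(\eps)$.
\end{proof}

\section{Exponential Delays}\label{sec:exp}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $g(t)=Sx(t)$ and $e(t)=g(t)-\hat g(t)$. We have $\n{\hat g(t)}\le2\sqrt p\max_{t'\le t}\n{x(t')-x^*}$. By Gr\"onwall's inequality, $x$ and $g$ are Lipschitz on bounded intervals, with deterministic constants. So they are differentiable almost everywhere, and all expectations below are finite. We use left derivatives, which depend only on the past.

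Since $T$ is $r$-Lipschitz, $\n{\dot x-\dot g}^2\le r^2\n{\dot x}^2$. With \eqref{eq:hold}, this becomes
\[
2\ip{\dot g,\hat g}\le-\frac1\eta\n{\dot g}^2-\eta(1-r^2)\n{\hat g}^2 .
\]
Also $2\ip{\dot g,e}\le\frac1{2\eta}\n{\dot g}^2+2\eta\n e^2$ and $\n{\hat g}^2\ge\frac12\n g^2-\n e^2$. Hence
\begin{equation}\label{eq:g}
\frac d{dt}\n g^2\le-\frac1{2\eta}\n{\dot g}^2+3\eta\n e^2-\frac{\eta(1-r^2)}2\n g^2 .
\end{equation}

Let $\sigma_i(t)$ be the time at which the point behind $\hat g_i(t)$ was read, and let $\nu=1/(4\tau)$. Then $e_i(t)=\int_{\sigma_i(t)}^t\dot g_i(v)\,dv$. By the Cauchy--Schwarz inequality,
\[
\n{e_i(t)}^2\le\frac1\nu\int_0^t\mathbf 1\{\sigma_i(t)<v\}\exp(\nu(t-v))\,\n{\dot g_i(v)}^2\,dv .
\]
If $\sigma_i(t)<v$, then the remainder of the job running at time $v$ and the following job together last at least $t-v$. Exponential times are memoryless. So, given the history up to $v$, this total is stochastically at most the sum of two independent job times.

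A job time $X$ of node $i$ satisfies
\[
\EE\exp(2\nu X)=\exp\Big(\frac{a_i}{2\tau}\Big)\Big(1-\frac{\ell_i}{2\tau}\Big)^{-2}\le\exp\Big(\frac{a_i}{2\tau}+\frac{4\ell_i}{3\tau}\Big)\le\exp(2/3)<2 .
\]
So, given the history up to $v$, the event $\sigma_i(t)<v$ has probability at most $4\exp(-2\nu(t-v))$. Summing over the blocks,
\[
\EE\n{e(t)}^2\le16\tau Z(t),\qquad Z(t)=\int_0^t\exp(-\nu(t-v))\,\EE\n{\dot g(v)}^2\,dv .
\]
The quantity $Z$ plays the role of the asynchronicity error in \cite{HY}. Let $\xi=\EE\n g^2+Z/(2\eta)$. Since $\dot Z=\EE\n{\dot g}^2-\nu Z$, inequality \eqref{eq:g} gives
\[
\dot\xi\le-\frac{\eta(1-r^2)}2\EE\n g^2+\Big(48\tau\eta-\frac\nu{2\eta}\Big)Z
=-\frac{\eta(1-r^2)}2\EE\n g^2-Z\le-\frac{\eta(1-r^2)}2\,\xi .
\]
The theorem follows from $\xi(0)=\n{Sx^0}^2$ and $\eta=1/(24\tau)$.
\end{proof}

\appendix
\section{Auxiliary Results}

\subsection{The truncated root mean square}

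The map $s\mapsto\EE[X\min(X/s,p)]$ is continuous and nonincreasing, with limits $p\,\EE X$ at $0$ and $0$ at infinity. So \eqref{eq:sp} has a unique positive solution, which is nondecreasing in $p$. Then $ps_p\to\infty$, and monotone convergence gives $s_p^2\to\EE X^2$. Directly from \eqref{eq:sp},
\begin{equation}\label{eq:aux1}
\EE\min(X,ps_p)^2\le s_p^2,\qquad p\,\EE(X-ps_p)_+\le s_p .
\end{equation}
Write $X=\min(X,ps_p)+(X-ps_p)_+$. For $p$ copies of $X$, bound the maximum of the first parts by their Euclidean norm, and the maximum of the second parts by their sum. This gives
\begin{equation}\label{eq:aux2}
\EE X\le2s_p,\qquad M_p\le(\sqrt p+1)\,s_p .
\end{equation}

We now estimate the integral in \eqref{eq:sbar} in four cases.
\begin{enumerate}
\item[(i)] For any law, \eqref{eq:aux1} gives $u^2G(u)\le\min(u,s_p)^2$ for $u\le ps_p$. The integral is at most $(50+\ln p)s_p^{1/50}$. So $\bar s_p\le(50+\ln p)^{50}s_p$.
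\item[(ii)] Let $m_q=(\EE X^q)^{1/q}<\infty$ with $q>2$. Then $u^2G(u)\le\min(u^2,m_q^qu^{2-q})$. The integral is at most $(50+100/(q-2))m_q^{1/50}$. Also $s_p\le m_q$. So $\EE X/2\le s_p\le\bar s_p\le C_qm_q$.
\item[(iii)] Let $G(u)=\min(1,u^{-\alpha})$ with $1<\alpha<2$. For $U\ge1/2$, the quantity $\EE[X\min(X,U)]$ is of order $U^{2-\alpha}$. So $s_p^2$ is of order $(ps_p)^{2-\alpha}$, and $s_p$ is of order $p^{2/\alpha-1}$. The $50$th power of the integral is of order $(ps_p)^{1-\alpha/2}$, which is the order of $s_p$.
\item[(iv)] Let $X=\sqrt p$ with probability $1/p$, and $X=1$ otherwise. Then $s_p^2\le\EE X^2\le2$. The function $u^2G(u)$ equals $u^2$ on $[0,1)$, equals $u^2/p$ on $[1,\sqrt p)$, and vanishes afterwards. The integral is at most $100$, so $\bar s_p\le C$. On the other hand, $M_p\ge(1-1/e)\sqrt p$.
\end{enumerate}

\subsection{Proofs of the results in Section~\ref{sec:results}}

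\begin{proof}[Proof of Proposition~\ref{prop:sync}]
The iteration $x^{k+1}=Tx^k$ reaches accuracy $\eps$ within $\lceil I(\eps)\rceil$ rounds, each of mean time $M_p$. The lower bound follows from Theorem~\ref{thm:lower}, because $I(\eps)\ge16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $r_0$ so that $1/(1-r_0)\ge p$ and $1/(1-r_0^2)\ge16+480\,b/s_p$, with $b$ from \eqref{eq:b}. For $r\ge r_0$, Theorem~\ref{thm:lower} gives $\cT(\eps)\ge s_pI(\eps)/480$, and Theorem~\ref{thm:upper} gives the upper bound. The claims about $\bar s_p/s_p$ are (i), (ii), and (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We combine Proposition~\ref{prop:sync} with Theorem~\ref{thm:main}. Part (a) follows from (ii) and from $s_p^2\to\EE X^2$. Part (b) follows from \eqref{eq:aux2} and (iv). Part (c) follows from (ii), (iii), and (iv), together with the standard facts that the mean maximum of $p$ unit exponentials is $\sum_{j\le p}1/j$, and that of $p$ Pareto variables is of order $p^{1/\alpha}$. For the first row we use (ii) with $q=3$, where $m_3\le2\,\EE X$.
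\end{proof}

\end{document}
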